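# Certifying Distributional Robustness for Blackbox Functions with One Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Weber et al. (2022) bound the worst-case risk of a blackbox model over a Hellinger ball, using only the in-domain mean and variance of its bounded loss. Their proof embeds distributions in a Hilbert space, expands a $3\times3$ Gram determinant and solves the resulting quadratic inequality. In this paper, we prove the same theorem, with the same constants and range of radii, by a one-line estimate. The observation behind it is that a bound on the Hellinger distance bounds the variance of the square root of the likelihood ratio. We then read off the lower bound and a finite sample certificate, and show that the bound is attained.

## 1. Introduction

A model is rarely deployed on exactly the distribution on which it was tested. *Distributional robustness* asks how much its loss can grow as a result. Given an in-domain distribution $P$ and a loss $\ell$, into which we absorb the model, the goal is to bound the worst-case risk

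$$
\sup_{Q\in B_\rho(P)}\mathbb E_Q[\ell] \tag{1}
$$

over a ball $B_\rho(P)$ of distributions around $P$.

For Hellinger balls, Weber et al. (2022, Theorem 2.2) give a closed-form bound on (1) that needs no smoothness of the model or the loss. However, the proofs of this bound known to us all use the Gram determinant method of quantum chemistry (Weinhold, 1968; Weber et al., 2021; 2022). Table 1 lists the steps of that method.

| Step | Weber et al. (2022) | This paper |
|---|---|---|
| Objects | Three vectors in a Hilbert space, a positive operator | Two random variables under $P$ |
| Cross term, lower bound | Expand a $3\times 3$ determinant, find the roots of a quadratic | $\lvert\mathrm{Cov}(X,Y)\rvert\le\sqrt{\mathbb V[X]\mathbb V[Y]}$ |
| Cross term, upper bound | Cauchy–Schwarz with an operator square root | Cauchy–Schwarz |
| Interior of the ball | Monotonicity in the distance, left implicit | No separate step |

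*Table 1. The two proofs of the Hellinger certificate.*

In this paper, we work entirely under $P$ and describe the shift by the random variable $R=\sqrt{q/p}$. On a small Hellinger ball its mean is close to one and its second moment is at most one, so its variance is small. Its covariance with the loss is then small too, and the certificate follows. Our contributions are these:

- We give a complete proof of the theorem of Weber et al. (2022) that uses two applications of the Cauchy–Schwarz inequality and no other result.
- We obtain the certificate as a perfect square, which explains the condition on the radius and justifies substituting confidence bounds for the mean and variance.
- We show that two-point distributions attain the certificate.

## 2. Distributional Robustness via a Covariance Bound

We first derive the key estimate, and then state the theorem and complete its proof. All functions on the input space $\mathcal Z$ are measurable. We write $\mathbb E_P$, $\mathbb V_P$ and $\mathrm{Cov}_P$ for expectation, variance and covariance under $P$.

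**Definition 2.1** (Hellinger distance). For probability measures $P,Q$ with densities $p,q$ relative to a measure $\mu$, for instance $\mu=P+Q$, set

$$
H^2(P,Q):=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu=1-\int\sqrt{pq}\,d\mu ,
$$

and let $B_\rho(P):=\{Q: H(P,Q)\le\rho\}$.

Fix $\rho\in[0,1]$ and $Q\in B_\rho(P)$, and write

$$
c:=1-\rho^2,\qquad s:=\sqrt{1-c^2}=\sqrt{\rho^2(2-\rho^2)}.
$$

Let $R:=\sqrt{q/p}$ where $p>0$, and $R:=0$ elsewhere. For every $f\ge0$,

$$
\mathbb E_P[R]=\int\sqrt{pq}\,d\mu\ge c,
\qquad
\mathbb E_P[R^2f]=\int_{p>0}fq\,d\mu\le\mathbb E_Q[f]. \tag{2}
$$

Taking $f=1$ shows that $\mathbb V_P[R]\le 1-c^2=s^2$. Hence, if $f\ge 0$ is $Q$-integrable and has mean $m$ and variance $\sigma^2<\infty$ under $P$, then

$$
\boxed{\;cm-s\sigma\;\le\;\mathbb E_P[R]\,\mathbb E_P[f]+\mathrm{Cov}_P(R,f)\;=\;\mathbb E_P[Rf]\;\le\;\sqrt{m\,\mathbb E_Q[f]}.\;} \tag{3}
$$

The first inequality is Cauchy–Schwarz for the covariance. The second is Cauchy–Schwarz for the product $\sqrt f\cdot R\sqrt f$, followed by (2). The certificate is the square of (3).

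**Theorem 2.2** (Weber et al., 2022). *Let $P$ be a probability measure on $\mathcal Z$ and let $\ell:\mathcal Z\to[0,M]$. If $\rho>0$ satisfies*

$$
\rho^2\le1-\left[1+\frac{(M-\mathbb E_P[\ell])^2}{\mathbb V_P[\ell]}\right]^{-1/2}, \tag{4}
$$

*then, with $C_\rho=\sqrt{\rho^2(1-\rho^2)^2(2-\rho^2)}$,*

$$
\sup_{Q\in B_\rho(P)}\mathbb E_Q[\ell]\le\mathbb E_P[\ell]+2C_\rho\sqrt{\mathbb V_P[\ell]}
+\rho^2(2-\rho^2)\left[M-\mathbb E_P[\ell]-\frac{\mathbb V_P[\ell]}{M-\mathbb E_P[\ell]}\right]. \tag{5}
$$

When $\mathbb V_P[\ell]=0$, we read (4) as $\rho\le1$ and the fraction in (5) as $0$.

*Proof.* Take $f=M-\ell$, so that $m=M-\mathbb E_P[\ell]$ and $\sigma^2=\mathbb V_P[\ell]$. If $m=0$, the right side of (5) equals $M$, so assume $m>0$. Condition (4) says that $c\ge\sigma/\sqrt{m^2+\sigma^2}$, which gives $\rho\le1$ and $cm\ge s\sigma$. We may therefore square (3). For every $Q\in B_\rho(P)$,

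$$
\mathbb E_Q[\ell]\le M-\frac{(cm-s\sigma)^2}{m}=(M-m)+2cs\,\sigma+s^2\left(m-\frac{\sigma^2}{m}\right).
$$

Since $cs=C_\rho$, this is (5). ∎

The proof is now complete, and we add three observations.

First, $Q$ enters only through the inequalities (2). Distributions in the interior of the ball therefore need no extra argument. Neither do distributions that put mass where $P$ has none, such as those with unseen classes.

Second, taking $f=\ell$ gives the companion lower bound of Weber et al. (2022, Theorem A.2). Indeed, let $\ell\ge0$ have mean $m>0$ and finite variance $\sigma^2$ under $P$, and suppose that $c\ge\sigma/\sqrt{m^2+\sigma^2}$. Either $\mathbb E_Q[\ell]=\infty$, or we can square (3). In both cases,

$$
\mathbb E_Q[\ell]\ge m-2C_\rho\sigma-\rho^2(2-\rho^2)\left(m-\frac{\sigma^2}{m}\right).
$$

Third, condition (4) serves only to make the left side of (3) nonnegative. Return to $m=M-\mathbb E_P[\ell]$ and write $x_+=\max\{x,0\}$. Taking the positive part before squaring gives, for every $\rho\in[0,1]$,

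$$
\sup_{Q\in B_\rho(P)}\mathbb E_Q[\ell]\le U_\rho(m,\sigma):=M-\left(c\sqrt m-\frac{s\sigma}{\sqrt m}\right)_+^2, \tag{6}
$$

where we set $U_\rho(m,\sigma):=M$ for $m\le0$.

## 3. Certifying Out-of-domain Generalization

We now record two consequences of the form (6). Neither is needed for Theorem 2.2. Throughout, $\ell:\mathcal Z\to[0,M]$ is fixed, $m=M-\mathbb E_P[\ell]$ and $\sigma^2=\mathbb V_P[\ell]$.

### 3.1. Finite Sample Results

Weber et al. (2022, Corollary 3.1) replace the unknown mean and variance by confidence bounds. This step requires the certificate to be monotone in both. In (6) one sees directly that $U_\rho$ is nonincreasing in $m$ and nondecreasing in $\sigma\ge0$. Their choice of concentration inequalities then gives the following statement, proved in Appendix A.1.

**Corollary 3.1** (Finite sample certificate). *Let $\hat L_n$ and $S_n^2$ be the sample mean and unbiased sample variance of $\ell$ on $n\ge2$ independent draws from $P$. For $\delta\in(0,1)$, put*

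$$
\hat m:=M-\hat L_n-M\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad
\hat\sigma:=S_n+M\sqrt{\frac{2\ln(2/\delta)}{n-1}}.
$$

*With probability at least $1-\delta$, the worst-case risk (1) is at most $U_\rho(\hat m,\hat\sigma)$ for all $\rho\in[0,1]$ simultaneously.*

### 3.2. Tightness of the Certificate

The covariance step in (3) is exact when $R$ is a decreasing affine function of $f$. The second Cauchy–Schwarz step is exact when $R$ is constant on $\{f>0\}$. Both can hold when $f$ takes only the value zero and one positive value. This suggests the construction in Appendix A.2.

**Proposition 3.2** (Tightness). *Suppose that $\sigma>0$ and $\rho\in[0,1]$. There are distributions $P',Q'$ on $\{0,1\}$ and a loss $\ell':\{0,1\}\to[0,M]$ such that*

$$
\mathbb E_{P'}[\ell']=\mathbb E_P[\ell],\quad \mathbb V_{P'}[\ell']=\mathbb V_P[\ell],\quad H(P',Q')\le\rho,\quad \mathbb E_{Q'}[\ell']=U_\rho(m,\sigma).
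$$

Thus, for $\sigma>0$, no certificate that depends only on $M$, $\rho$, the mean and the variance improves on (5). Beyond the radius (4), no such certificate improves on the trivial bound $M$.

## 4. Related Work

Gram determinants were used to bound quantum expectation values by Weinhold (1968), and Weber et al. (2021) extended the method to mixed states. Theorem 2.2 is due to Weber et al. (2022), and Kang et al. (2022) use it to certify fairness.

From Weber et al. (2022) we keep the substitution $f=M-\ell$, the cross term $\int f\sqrt{pq}\,d\mu=\mathbb E_P[Rf]$, and its upper bound by Cauchy–Schwarz. What we replace is the derivation of its lower bound, which takes up most of their proof. The two derivations are related: with $a=1-H^2(P,Q)$, their determinant equals $(1-a^2)\sigma^2-\mathrm{Cov}_P(R,f)^2$. Centering under $P$ reaches the bound without forming this determinant or solving for its roots. Their auxiliary lemma also covers general positive operators, which Theorem 2.2 does not require and which we do not treat.

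Bounding a change of expectation by a covariance with the likelihood ratio is the classical argument of Hammersley (1950) and Chapman & Robbins (1951) for the $\chi^2$-divergence. Our first step applies that idea to the square root of the ratio. Covariances of functions of likelihood ratios, including the Hellinger case, are studied by Derumigny & Schmidt-Hieber (2023). In quantum mechanics, the counterpart of centering is the identity of Aharonov & Vaidman (1990), which is known to shorten proofs of uncertainty relations (Leifer, 2023).

Other Hellinger inequalities have different inputs or weaker constants. Those of Katsoulakis et al. (2017) and Nishiyama (2020) need the variance under $Q$ as well as under $P$. The latter is also attained on two points. A short Cauchy–Schwarz argument, as in Lee et al. (2026, Lemma 8), gives $\mathbb E_Q[\ell]\le\mathbb E_P[\ell]+2\sqrt2\,\rho\sigma+2\rho^2M$ in our normalization, which is weaker than (5).

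## 5. Conclusion

We have derived the Hellinger certificate of Weber et al. (2022) at full strength from a variance bound on the square root of the likelihood ratio. The single estimate (3) yields the upper bound, the lower bound, the admissible radii and the monotonicity needed for finite samples. Its equality cases show that a better certificate must use more information about the loss or the shift.

## References

Aharonov, Y. and Vaidman, L. Properties of a quantum system during the time interval between two measurements. *Physical Review A*, 41:11, 1990.

Chapman, D. G. and Robbins, H. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22(4):581–586, 1951.

Derumigny, A. and Schmidt-Hieber, J. Codivergences and information matrices. arXiv:2303.08122, 2023.

Hammersley, J. M. On estimating restricted parameters. *Journal of the Royal Statistical Society B*, 12(2), 1950.

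Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Kang, M., Li, L., Weber, M., Liu, Y., Zhang, C., and Li, B. Certifying some distributional fairness with subpopulation decomposition. arXiv:2205.15494, 2022.

Katsoulakis, M. A., Rey-Bellet, L., and Wang, J. Scalable information inequalities for uncertainty quantification. *Journal of Computational Physics*, 336:513–545, 2017.

Lee, I., Xu, X., and Chi, Y. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.

Leifer, M. S. Uncertainty from the Aharonov–Vaidman identity. arXiv:2301.08679, 2023.

Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

Nishiyama, T. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548, 2020.

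Weber, M., Anand, A., Cervera-Lierta, A., Kottmann, J. S., Kyaw, T. H., Li, B., Aspuru-Guzik, A., Zhang, C., and Zhao, Z. Toward reliability in the NISQ era: Robust interval guarantee for quantum measurements on approximate states. arXiv:2110.09793, 2021.

Weber, M., Li, L., Wang, B., Zhao, Z., Li, B., and Zhang, C. Certifying out-of-domain generalization for blackbox functions. In *ICML*, 2022. arXiv:2202.01679.

Weinhold, F. Lower bounds to expectation values. *Journal of Physics A*, 1(3):305, 1968.

## Appendix A. Proofs

### A.1. Proof of Corollary 3.1

Let $\eta\in(0,1)$. For $n\ge2$ independent draws from $P$ and a loss with values in $[0,M]$, each of the inequalities

$$
\mathbb E_P[\ell]\le\hat L_n+M\sqrt{\frac{\ln(1/\eta)}{2n}},
\qquad
\sqrt{\mathbb V_P[\ell]}\le S_n+M\sqrt{\frac{2\ln(1/\eta)}{n-1}}
$$

holds with probability at least $1-\eta$. The first is due to Hoeffding (1963) and the second to Maurer & Pontil (2009, Theorem 10).

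Take $\eta=\delta/2$. With probability at least $1-\delta$, both $m\ge\hat m$ and $\sigma\le\hat\sigma$ hold. On this event $U_\rho(m,\sigma)\le U_\rho(\hat m,\hat\sigma)$ for every $\rho\in[0,1]$, and (6) gives the claim. ∎

### A.2. Proof of Proposition 3.2

The function $f=M-\ell$ takes values in $[0,M]$ and has positive variance. Hence $m>0$ and $m^2+\sigma^2=\mathbb E_P[f^2]\le Mm$, so $b:=(m^2+\sigma^2)/m$ lies in $(0,M]$. Define

$$
\theta:=\arctan(\sigma/m),\qquad \varphi:=\arccos c,\qquad \psi:=\min\{\theta+\varphi,\ \pi/2\},
$$

and set

$$
\ell'(0)=M,\qquad \ell'(1)=M-b,\qquad P'(\{1\})=\cos^2\theta,\qquad Q'(\{1\})=\cos^2\psi .
$$

Since $\cos^2\theta=m/b$, the function $M-\ell'$ has mean $m$ and second moment $bm=m^2+\sigma^2$ under $P'$. This gives the required mean and variance.

Since $0\le\psi-\theta\le\varphi$, we have $1-H^2(P',Q')=\cos(\psi-\theta)\ge c$, so $H(P',Q')\le\rho$.

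Finally, $\cos\psi=(\cos(\theta+\varphi))_+=(cm-s\sigma)_+/\sqrt{m^2+\sigma^2}$. Therefore

$$
\mathbb E_{Q'}[\ell']=M-b\cos^2\psi=M-\frac{(cm-s\sigma)_+^2}{m}=U_\rho(m,\sigma).
$$

∎
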